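\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Div}{\operatorname{\mathbf{div}}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\osc}{osc}
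\DeclareMathOperator{\TV}{TV}

\title{Discrete Divergence Operators of Optimal Accuracy\\
for Scalar Nonlinear Hyperbolic Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least-squares neural network (LSNN) method of Cai, Chen, and Liu \cite{CCL} evaluates the space-time divergence by composite quadrature on the faces of a control volume. They estimated the error of this operator in one space dimension, for a piecewise smooth solution with one straight shock. In $d$ dimensions, with $n$ flux evaluations per control volume, its error at a shock can be of order $n^{-1/d}$.

This paper determines the best order that a linear discrete divergence operator can attain. In every dimension we construct a deterministic, conservative operator whose $L^2$ error is $O(n^{-1/2-1/(2d)})$ for all bounded solutions of bounded variation, with no assumption on their shocks. Up to a factor $\sqrt{\log n}$, the same order holds on each control volume, uniformly over bounded ReLU networks of any fixed architecture. No consistent linear stencil with $n$ points has a better order, even for planar entropy shocks of Burgers' equation. In one dimension, a nonlinear variant is second order accurate in $n$ across any fixed number of entropy shocks of a convex flux.
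\end{abstract}

\section{Introduction}\label{sec1}

Solutions of nonlinear hyperbolic conservation laws (HCLs) develop shocks whose positions are not known in advance. Neural networks can represent such solutions with few parameters, but the loss used for training must remain meaningful at a shock. For this reason several methods measure the residual by the net flux out of space-time control volumes \cite{CCL0,CCL,Patel}. Their cost is governed by the number of flux evaluations needed to compute this net flux accurately.

For the LSNN method, Cai, Chen, and Liu \cite{CCL} integrate the flux over each face by the composite midpoint or trapezoidal rule, with $m$ sub-intervals per direction. Their main estimate \cite[Lemma~4.3]{CCL} concerns $d=1$ and a piecewise $C^2$ solution with one straight interface in the control volume. It gives an error of order $1/m$, with a leading term proportional to the jump. No estimate is given for $d\ge2$, where the order is again at best $1/m$ (Example~\ref{ex}). The quadrature error for the networks themselves enters their residual bound \cite[Lemma~3.3]{CCL} and is left unestimated.

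In this paper the composite rule is replaced by a positive rule that depends only on $d$ and $m$. The number $n$ of flux evaluations is still of order $m^d$. For control volumes of side $h$ and every bounded field $\bF$ of bounded variation (BV), the new operator satisfies
\begin{equation}\label{main}
\|\Div_{Q}\bF-\avg\Div\bF\|_{L^2(K)}\le \frac{C}{h^{1/2}\,m^{(d+1)/2}}\Big(\osc_{K^*}\bF\;\,|\bF|_{BV(K^*)}\Big)^{1/2}.
\end{equation}
Here the norm is taken with respect to the center of the control volume, $K$ is a cube of side $h$, and $K^*$ is its double (Theorem~\ref{thm:L2}). Thus the order improves from $n^{-1/2}$ to $n^{-3/4}$ for $d=2$, and from $n^{-1/3}$ to $n^{-2/3}$ for $d=3$. In all dimensions, including $d=1$, shocks may be curved, interacting, and infinite in number, and only the square root of the variation enters. With an extra factor $\sqrt{\log m}$, the order holds on every single control volume for ReLU networks and for piecewise smooth fields with algebraic interfaces (Theorem~\ref{thm:cell}). This gives a rate for the quadrature term in the LSNN residual bound (Corollary~\ref{cor}).

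We also prove that \eqref{main} is optimal in both $h$ and $n$ (Theorem~\ref{thm:lower}). The lower bound covers all consistent linear stencils, whether or not they come from a surface integral, and it needs no bound on their weights. For $d=1$ it shows that the order $1/m$ can be improved only by a nonlinear operator. Theorem~\ref{thm:adapt} gives such an operator. Under the hypotheses of \cite[Lemma~4.3]{CCL}, its error is $O(m^{-2})$ plus an exponentially small multiple of the jump.

Recent work on neural networks for HCLs changes the loss or the trial space, by adding entropy terms \cite{CLL,Ou} or by using $H(\mathrm{div})$ networks \cite{Zh}. We know of no improvement of \cite[Lemma~4.3]{CCL} in this literature. The closest results belong to numerical integration. The exponent $1/2+1/(2d)$ is that of the discrepancy of half-spaces \cite{Al,Ma95} and, up to $\sqrt{\log n}$, of semialgebraic sets \cite{MWW}. It also arises for jittered sampling \cite{BC}, and for BV functions after averaging over translations, rotations, and dilations \cite{BG}. That random nodes gain a factor $n^{-1/2}$ goes back to Bakhvalov \cite{Ba}; see also \cite{Ul}. Bansal and Jiang \cite{BJ} obtain a geometric mean bound similar to \eqref{main}, for random nodes and with logarithmic factors. In \eqref{main} the nodes are fixed, only translations are averaged, and there is no logarithm.

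Our rule is built by partial coloring \cite{Sp,LM}, applied repeatedly to the lightest nodes as in \cite{Ma96}. For other positive rules that combine exactness with error bounds, see \cite{NSU}. Our lower bound starts from the Fourier expression for half-space discrepancy. Known bounds such as \cite{Al,BCT} compare the nodes with a prescribed measure. A general stencil has no such measure and is tested only on divergence-free fields, so a different argument is needed. Finally, adaptive quadrature of high order for one unknown jump is due to Plaskota and Wasilkowski \cite{PW}, who also show that such worst-case results fail for two jumps. Theorem~\ref{thm:adapt} uses the entropy condition to allow several.

Section~\ref{sec2} fixes notation, and Section~\ref{sec3} recalls the LSNN method. The estimates are stated in Section~\ref{sec4} and discussed in Section~\ref{sec5}. The proofs of the theorems are in the Appendix.

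\section{Problem Formulation}\label{sec2}

Let $d\ge1$, let $\Omega\subset\R^{d+1}$ be a space-time box, and write $\bz=(\bx,t)$. Given $C^1$ fluxes $f_1,\dots,f_d$, put $\bff(u)=(f_1(u),\dots,f_d(u),u)$. We consider
\begin{equation}\label{pde}
\Div\bff(u)=0\quad\text{in }\Omega,\qquad u=g\quad\text{on }\Gamma_-,
\end{equation}
where $\Div$ is the space-time divergence and $\Gamma_-$ is the inflow boundary, including the initial plane.

Let $K(\bz)$ be the closed axis-parallel cube of side $h$ centered at $\bz$. A time step $\delta\ne h$ is reduced to this case by rescaling $t$. The reference face is $I=[-\frac12,\frac12]^d$. For $y\in I$, let $y^{i,\pm}\in\R^{d+1}$ be obtained by inserting $\pm\frac12$ as the $i$th coordinate. The net flux per unit volume of a field $\bF=(F_1,\dots,F_{d+1})$ is
\begin{equation}\label{avg}
\avg\Div\bF(\bz)=\frac1h\sum_{i=1}^{d+1}\int_I\big[F_i(\bz+hy^{i,+})-F_i(\bz+hy^{i,-})\big]\,dy .
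\end{equation}
For Lipschitz $\bF$ this is the mean of $\Div\bF$ over $K(\bz)$. For locally integrable $\bF$ it is defined for almost every $\bz$, and it equals the convolution of the distribution $\Div\bF$ with $h^{-d-1}\one_{K(0)}$. Hence a bounded weak solution of \eqref{pde} has $\avg\Div\bff(u)(\bz)=0$ for almost every $\bz$ with $K(\bz)\subset\Omega$.

We write $|\bF|_{BV(U)}$ for the total variation on an open set $U$, and $\osc_U\bF$ for the essential oscillation. For $s>0$ and $\bF\in L^2(\R^{d+1})$, the seminorm of the Besov space $B^s_{2,\infty}\supset H^s$ is
\[
|\bF|_s=\sup_{\rho>0}\,\rho^s\Big(\int_{\rho\le|\xi|<2\rho}|\widehat\bF(\xi)|^2\,d\xi\Big)^{1/2}.
\]
Unless stated otherwise, constants $C,c>0$ depend only on $d$ and on their subscripts.

\section{Least-Squares Neural Network Method}\label{sec3}

Let $\cM$ be the set of functions on $\R^{d+1}$ generated by a ReLU network of fixed depth and widths, with arbitrary weights and biases. Let $\cM_B$ consist of those $v\in\cM$ with $|v|\le B$ on $\Omega$. The gradients of these functions are not uniformly bounded, which is what allows them to resolve shocks.

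Let $\cT$ be a partition of $\Omega$ into cubes $K$ of side $h\le1$ with centers $\bz_K$. Given a discrete divergence operator $\Div_Q$, define
\begin{align*}
\overline\cL(v)&=\sum_{K\in\cT}|K|\,|\avg\Div\bff(v)(\bz_K)|^2+\|v-g\|^2_{L^2(\Gamma_-)},\\
\cL_\cT(v)&=\sum_{K\in\cT}|K|\,|\Div_Q\bff(v)(\bz_K)|^2+\|v-g\|^2_{L^2(\Gamma_-)}.
\end{align*}
The first functional measures the exact conservation defects. By the Cauchy--Schwarz inequality it is at most the functional $\|\Div\bff(v)\|_{L^2(\Omega)}^2+\|v-g\|_{L^2(\Gamma_-)}^2$ of \cite{CCL}. An LSNN approximation with tolerance $\gamma\ge0$ is any $u_\cT\in\cM_B$ such that $\cL_\cT(u_\cT)^{1/2}\le\inf_{\cM_B}\cL_\cT^{1/2}+\gamma$.

\begin{lemma}\label{lem:cea}
Let $\eta^2=\sup_{v\in\cM_B}\sum_{K\in\cT}|K|\,|(\Div_Q-\avg\Div)\bff(v)(\bz_K)|^2$. Then
\[
\overline\cL(u_\cT)^{1/2}\le\inf_{v\in\cM_B}\overline\cL(v)^{1/2}+\gamma+2\eta .
\]
\end{lemma}

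\begin{proof}
The triangle inequality gives $|\cL_\cT(v)^{1/2}-\overline\cL(v)^{1/2}|\le\eta$ on $\cM_B$. Apply this to $u_\cT$ and to an arbitrary competitor.
\end{proof}

The proof is unchanged if the boundary term is replaced by the same nonnegative quadrature in both functionals. To bound $\eta$ we need an error estimate that is uniform over the networks.

\section{Discrete Divergence Operator}\label{sec4}

For a quadrature rule $Q$ on $I$, define
\begin{equation}\label{ddo}
\Div_Q\bF(\bz)=\frac1h\sum_{i=1}^{d+1}\Big[Q\big(F_i(\bz+hy^{i,+})\big)-Q\big(F_i(\bz+hy^{i,-})\big)\Big],
\end{equation}
where $Q$ acts in $y$. Adjacent control volumes assign the same flux to their common face, so the operator is conservative. We denote the errors by
\[
E(\varphi)=Q(\varphi)-\int_I\varphi\,dy,\qquad \cE\bF=\Div_Q\bF-\avg\Div\bF .
\]
The operators of \cite{CCL} correspond to the tensor product composite midpoint and trapezoidal rules.

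\begin{example}\label{ex}
Take either of these rules with $m\ge2$ sub-intervals per direction. Let $f_1(u)=u^2/(2m)$ and $f_i=0$ for $2\le i\le d$. Then $u=\one_{\{x_1<t/(2m)\}}$ is an entropy solution. Suppose that the shock crosses $K(\bz)$ without touching the faces normal to the $x_1$-axis, as it does for at least half of the points $\bz\in K(0)$. These faces contribute $-1/(2mh)$ to \eqref{ddo}. From bottom to top the shock moves by half a sub-interval, so the two horizontal faces contribute $0$ or $1/(mh)$. Therefore
\[
|\cE\bff(u)(\bz)|=\frac1{2mh}.
\]
In particular, the jump term in \cite[(4.7)]{CCL} should carry a factor $\delta^{-1}$, because the integrand there is a difference quotient in time. Our comparisons refer to that estimate with this factor restored.
\end{example}

\subsection{Accuracy in any dimension}

Divide $I$ into $m^d$ congruent closed \emph{sub-cubes}. In any dimension, let $\cA_\kappa$ be the family of sets obtained by unions, intersections, and complements from at most $\kappa$ sets $\{P>0\}$, where each $P$ is a polynomial of degree at most $\kappa$. Put
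\[
\varepsilon_m=m^{-(d+1)/2}\sqrt{\log m},\qquad \Lambda(\xi)=\sqrt{\log(e+|\xi|/m)} .
\]

\begin{lemma}\label{lem:Q}
For every $m\ge2$ there is a rule $Q_m$ with positive weights and at most $Cm^d$ nodes, all interior to sub-cubes, such that:
\begin{itemize}
\item[(a)] $E(\varphi)=0$ if $\varphi$ is a polynomial of degree at most $m$, or is affine in the interior of each sub-cube;
\item[(b)] $|E(e^{\ii\xi\cdot y})|\le Cm^{-d/2}\Lambda(\xi)$ for all $\xi\in\R^d$;
\item[(c)] $|E(\one_A)|\le C_\kappa\varepsilon_m$ for all $\kappa\ge1$ and all $A\in\cA_\kappa$.
\end{itemize}
\end{lemma}

In the rest of this subsection $Q=Q_m$, so that \eqref{ddo} uses $n\le Cm^d$ flux evaluations.

\begin{theorem}\label{thm:L2}
Let $K$ be an axis-parallel cube of side $h$, and let $K^*$ be the concentric open cube of side $2h$. For every $\bF\in BV(K^*)\cap L^\infty(K^*)$,
\begin{equation}\label{bv}
\|\cE\bF\|_{L^2(K)}\le C\,h^{-1/2}m^{-(d+1)/2}\big(\osc_{K^*}\bF\;\,|\bF|_{BV(K^*)}\big)^{1/2}.
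\end{equation}
Moreover, for $0<s\le m$ and $\bF\in L^2(\R^{d+1})$,
\begin{equation}\label{besov}
\|\cE\bF\|_{L^2(\R^{d+1})}\le C_s\,h^{s-1}m^{-s-d/2}\,|\bF|_s .
\end{equation}
\end{theorem}

\begin{remark}
The square of the left side of \eqref{besov} is the mean of $\sum_K|K|\,|\cE\bF(\bz_K)|^2$ over all translates of a uniform mesh. It thus measures the error in the norm used by the loss. The composite rules cannot gain the factor $m^{-d/2}$ in \eqref{besov} for any $s$, even when $d=1$, because for them $|E(e^{2\pi\ii my_1})|=1$.
\end{remark}

The next estimates hold for every position of the control volume.

\begin{theorem}\label{thm:cell}
Let $\bz\in\R^{d+1}$ and $K=K(\bz)$.
\begin{itemize}
\item[(i)] Let $r=\lfloor d/2\rfloor+2$. Suppose that $\bF=\ba_0+\sum_{j=1}^J\ba_j\one_{A_j}$ on $K$, where $\ba_0$ is constant, $\ba_j\in C^r(K)$, and $A_j\in\cA_\kappa$. Then
\[
|\cE\bF(\bz)|\le C_\kappa\frac{\varepsilon_m}{h}\sum_{j=1}^J\sum_{|\alpha|\le r}h^{|\alpha|}\|\partial^\alpha\ba_j\|_{L^\infty(K)} .
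\]
\item[(ii)] There is a constant $C_\cM$, depending only on $d$ and the architecture, such that
\[
|\cE\bff(v)(\bz)|\le C_\cM\frac{\varepsilon_m}{h}\,\max_{v(K)}|\bff'|\;\osc_Kv\qquad\text{for all }v\in\cM .
\]
\end{itemize}
\end{theorem}

\begin{remark}
For $d=1$ the logarithm can be dropped. Let $\varphi=\varphi_0+p$, where $\varphi_0$ is Lipschitz. Positivity and (a), applied on each sub-interval, give $|E(\varphi)|\le Cm^{-2}\TV(\varphi_0')+m^{-1}\TV(p)$. So $Q_m$ also retains the orders of \cite[Lemmas~4.2 and 4.3]{CCL} on every control volume.
\end{remark}

\begin{corollary}\label{cor}
With $C$ depending only on $\Omega$, $\bff$, $B$, and the architecture,
\[
\overline\cL(u_\cT)^{1/2}\le\inf_{v\in\cM_B}\overline\cL(v)^{1/2}+\gamma+C\Big(\frac{\log m}{h\,m^{d+1}}\Big)^{1/2}.
\]
\end{corollary}

\subsection{Lower bound}

A \emph{linear stencil} with $n$ points and radius $R$ is an operator
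\[
\cD\bF(\bz)=\frac1h\sum_{k=1}^n\bw_k\cdot\bF(\bz+h\bz_k),\qquad \bw_k,\bz_k\in\R^{d+1},\quad|\bz_k|\le R .
\]
It is \emph{consistent} if $\cD\bF=\Div\bF$ for all affine $\bF$. Examples are \eqref{ddo} with $Q=Q_m$, the operators of \cite{CCL}, and linear finite difference formulas of any order.

\begin{theorem}\label{thm:lower}
Let $\cD$ be a consistent linear stencil with $n$ points and radius $R$, and let $K$ be a cube of side $h$. There are $b\in\R^d$ with $|b|\le1$, a unit vector $\omega\in\R^d$, and $\zeta\in\R$ such that $u=\one_{\{\omega\cdot(\bx-bt)<\zeta\}}$ is an entropy solution of Burgers' equation $\Div\bff(u)=0$, $\bff(u)=(bu^2,u)$, and
\[
\|\cD\bff(u)-\avg\Div\bff(u)\|_{L^2(K)}\ge c_R\,h^{(d-1)/2}\,n^{-(d+1)/(2d)} .
\]
\end{theorem}

For this solution $\osc\bff(u)\le\sqrt2$ and $|\bff(u)|_{BV(K^*)}\le Ch^d$. The right side of \eqref{bv} is then at most $Ch^{(d-1)/2}n^{-(d+1)/(2d)}$, so the two bounds agree up to a constant. The proof averages over a family of shocks that does not depend on $\cD$. The lower bound therefore holds in mean square for randomly chosen consistent stencils as well.

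\subsection{A nonlinear operator in one dimension}

Let $d=1$ and define an adaptive rule $Q_m^{\rm a}$ as follows. Start from $m$ equal sub-intervals of $I$. Then, $m$ times in succession, bisect the leftmost interval $[\alpha,\beta]$ of the current partition that maximizes $(\beta-\alpha)|\varphi(\beta)-\varphi(\alpha)|$. Apply the trapezoidal rule on the final partition. This takes $2m+1$ values of $\varphi$ and no information about its jumps.

We say that a function of one variable has \emph{at most $J$ jumps of one sign} if it equals $\varphi_0+p$, where $\varphi_0$ is Lipschitz, $\varphi_0'\in BV$, and $p=\sum_{l=1}^Jc_l\one_{H_l}$. Here each $H_l$ is of the form $(y_l,\infty)$ or $[y_l,\infty)$, and the $c_l$ are all nonnegative or all nonpositive. Put $S=\sum_l|c_l|$.

\begin{theorem}\label{thm:adapt}
Let $d=1$ and $Q=Q_m^{\rm a}$. Suppose that on each edge of $K(\bz)$ the normal component of $\bF$, as a function of arc length, has at most $J\ge1$ jumps of one sign. Then
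\[
|\cE\bF(\bz)|\le\sum_{\rm edges}\left(\frac{\TV(\varphi_0')+12J\|\varphi_0'\|_\infty}{8m^2}+\frac{JS}{2mh}\,2^{-\lfloor m/J\rfloor}\right).
\]
\end{theorem}

\begin{remark}
The hypotheses of \cite[Lemma~4.3]{CCL} are covered by $J=1$, where the sign condition is void. For a convex flux $f$, the sign condition holds for any number of entropy shocks crossing an edge, however close they are. Indeed, a shock with speed $s$ has $u_L>u_R$. Hence $u$ jumps down as $x$ increases and, by the Rankine--Hugoniot relation, $f(u)$ jumps by $|s|(u_L-u_R)\ge0$ as $t$ increases. Once $m\ge2J\log_2(1/h)$, the bound is $O(m^{-2})$ uniformly in $h$. This should be compared with $1/(2mh)$ in Example~\ref{ex}.
\end{remark}

\section{Discussion and Conclusion}\label{sec5}

For bounded BV solutions, the optimal $L^2$ accuracy of a linear discrete divergence operator with $n$ points has order $n^{-1/2-1/(2d)}$. A conservative operator with positive quadrature weights on the boundary of a cube attains it. Interior points, weights of either sign, and randomization do not improve the order. Composite rules have the optimal order at a shock only when $d=1$, and in that case adaptivity doubles the order.

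Three limitations remain. First, Lemma~\ref{lem:Q} is an existence result. The rule needs to be found only once for each $d$ and $m$, but we give no formula for it, no bound on the cost of finding it, and no numerical tests. Second, we do not know whether the logarithm in Theorem~\ref{thm:cell} is necessary for $d\ge2$, and we have not optimized $C_\cM$. Third, Corollary~\ref{cor}, like the corresponding result of \cite{CCL}, bounds the residual. It does not assert convergence of LSNN approximations to the entropy solution.

\section{Appendix}\label{secA}

We use three known results. A set \emph{splits} a closed cube if the cube meets both the set and its complement.

\begin{itemize}
\item[(F1)] There is $V_\kappa$, depending only on $\kappa$ and $d$, such that the members of $\cA_\kappa$ cut at most $\nu^{V_\kappa}$ distinct subsets out of any $\nu\ge2$ points of $\R^d$ \cite[Chapter~5]{MaB}.

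\item[(F2)] Consider cubes of side $\ell\le1$ with disjoint interiors in a bounded set $U\subset\R^D$. A member of $\cA_\kappa$ splits at most $C_{\kappa,U}\ell^{1-D}$ of them. Indeed, a split cube meets the zero set of a fixed nonzero polynomial of degree at most $\kappa^2$. By \cite{Wo}, the points of $U$ within distance $\sqrt D\,\ell$ of this zero set have measure at most $C_{\kappa,U}\ell$.

\item[(F3)] Let $v_j\in\R^q$ and $c_j\ge0$, $j=1,2,\dots$, satisfy $\sum_je^{-c_j^2/16}\le q/16$. Then there is $x\in[-1,1]^q$ with at least $q/2$ coordinates equal to $\pm1$ and with $|x\cdot v_j|\le c_j|v_j|$ for all $j$. Lovett and Meka \cite{LM} prove this for finitely many vectors, with $|x_i|\ge1-\epsilon$ in place of $|x_i|=1$, for every small $\epsilon>0$. The stated form follows by compactness of $[-1,1]^q$.
\end{itemize}

\subsection{The quadrature rule}

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
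We start from a very fine rule and remove nodes in stages. Until the last step, (b) is considered only for $\xi=k\in\Z^d$.

\emph{Step 1: the initial rule.} Divide $I$ into $(mL)^d$ congruent cubes, where $L\ge m^d$. On each, use the tensor Gauss rule with $m$ points per direction. This rule is positive and satisfies (a). By (F2), its error on $\one_A$, $A\in\cA_\kappa$, is at most $C_\kappa/(mL)\le C_\kappa\varepsilon_m$. For $L$ large it also satisfies $|E(e^{\ii k\cdot y})|\le m^{-d/2}\Lambda(k)$ for all $k\in\Z^d$. Indeed, this is trivial when the right side is at least $2$, and only finitely many $k$ remain.

\emph{Step 2: one stage.} Let $Q(\varphi)=\sum_{i=1}^\nu w_i\varphi(y_i)$ be a positive rule satisfying (a), with $\nu>C_0m^d$ nodes interior to sub-cubes. The constant $C_0\ge3$ is fixed below. The weights sum to one, so the set $X=\{i:w_i\le2/\nu\}$ has at least $\nu/2$ elements. For a real function $\varphi$ put $v_\varphi=(w_i\varphi(y_i))_{i\in X}$. Then
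\begin{equation}\label{vnorm}
|v_\varphi|^2\le\frac2\nu\,Q(\varphi^2).
\end{equation}
We apply (F3) to the vectors $v_\varphi$ for the following functions and thresholds.
\begin{enumerate}
\item A basis of the space spanned by the functions in (a), with threshold $0$. There are at most $(m+1)^d+(d+1)m^d$ of them.
\item The functions $\cos(k\cdot y)$ and $\sin(k\cdot y)$, $k\in\Z^d$, with threshold $4\sqrt{d+1}\,\Lambda(k)$.
\item For each $\kappa\ge1$ and each subset of the nodes cut out by $\cA_\kappa$, choose one $A\in\cA_\kappa$ that cuts it out. Let $U_A$ be the union of the sub-cubes split by $A$. Take $\varphi=\one_{A\cap U_A}$, with threshold $4(V_\kappa\log\nu+\kappa)^{1/2}$.
\end{enumerate}
By (F1), the sum in (F3) is at most
\[
Cm^d+2\sum_{k\in\Z^d}(e+|k|/m)^{-d-1}+\sum_{\kappa\ge1}e^{-\kappa}\le C_1m^d .
\]
With $C_0=\max(3,32C_1)$ this is at most $\nu/32\le|X|/16$. Let $x$ be given by (F3). After replacing $x$ by $-x$ if necessary, at least $|X|/4\ge\nu/8$ of its coordinates equal $-1$.

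Replace $w_i$ by $(1+x_i)w_i$ for $i\in X$, and delete the nodes of weight zero. The new rule $Q'$ is positive and has at most $7\nu/8$ nodes. Since $Q'(\varphi)-Q(\varphi)=x\cdot v_\varphi$, it satisfies (a), and \eqref{vnorm} gives
\begin{equation}\label{inc1}
|(Q'-Q)(e^{\ii k\cdot y})|\le C\Lambda(k)\,\nu^{-1/2}.
\end{equation}
For a set $A$ chosen in item 3, the function $\one_A-\one_{A\cap U_A}$ is constant in the interior of each sub-cube, so $Q$ and $Q'$ agree on it. Moreover $Q(\one_{A\cap U_A})\le Q(\one_{U_A})=|U_A|\le C_\kappa/m$ by (a) and (F2). Hence
\begin{equation}\label{inc2}
|(Q'-Q)(\one_A)|\le C_\kappa\Big(\frac{\log\nu}{m\nu}\Big)^{1/2}.
\end{equation}
The left side depends only on which nodes lie in $A$. Thus \eqref{inc2} holds for all $A\in\cA_\kappa$.

\emph{Step 3: summation.} Repeat Step 2 until at most $C_0m^d$ nodes remain, and call the result $Q_m$. Counted backwards from the last stage, the values of $\nu$ satisfy $\nu_j\ge(8/7)^jC_0m^d$, $j\ge0$. Since $\nu^{-1}\log\nu$ decreases for $\nu\ge3$,
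\[
\sum_j\nu_j^{-1/2}\le Cm^{-d/2},\qquad\sum_j(\nu_j^{-1}\log\nu_j)^{1/2}\le Cm^{-d/2}\sqrt{\log m}.
\]
Summing \eqref{inc1} and \eqref{inc2} and adding the initial errors gives (c), and (b) for $\xi\in\Z^d$.

\emph{Step 4: real frequencies.} Fix $\chi\in C_c^\infty((-\pi,\pi)^d)$ with $\chi=1$ on $I$. The Fourier series of $\chi(y)e^{\ii\xi\cdot y}$ gives $e^{\ii\xi\cdot y}=\sum_kc_ke^{\ii k\cdot y}$ on $I$, with $|c_k|\le C(1+|\xi-k|)^{-d-2}$. Since $\Lambda(k)\le\Lambda(\xi)(1+|\xi-k|)^{1/2}$, (b) follows for all $\xi$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:L2}]
We first show that
\begin{equation}\label{symbol}
|E(e^{\ii\xi\cdot y})|\le C_r\,m^{-d/2}(|\xi|/m)^r\qquad\text{for }\xi\in\R^d,\quad0<r\le m+1 .
\end{equation}
For $e\sqrt d\,|\xi|\ge m$ this follows from (b). Otherwise, subtract the Taylor polynomial of degree $m$ and use (a). Since $|y|\le\sqrt d/2$ and $|E(\varphi)|\le2\sup|\varphi|$,
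\[
|E(e^{\ii\xi\cdot y})|\le\frac{2(\sqrt d\,|\xi|/2)^{m+1}}{(m+1)!}\le2^{-m}\Big(\frac{e\sqrt d\,|\xi|}m\Big)^{m+1}\le2^{-m}\Big(\frac{e\sqrt d\,|\xi|}m\Big)^{r}.
\]
As $2^{-m}\le Cm^{-d/2}$, this proves \eqref{symbol}.

For $\xi\in\R^{d+1}$, let $\xi^{(i)}$ be $\xi$ with its $i$th coordinate deleted. By \eqref{avg} and \eqref{ddo},
\[
\widehat{\cE\bF}(\xi)=\frac{2\ii}h\sum_{i=1}^{d+1}\sin(h\xi_i/2)\,E\big(e^{\ii h\xi^{(i)}\cdot y}\big)\,\widehat F_i(\xi).
\]
By \eqref{symbol}, the integral of $|\widehat{\cE\bF}|^2$ over the shell $2^j\le h|\xi|/m<2^{j+1}$ is at most
\[
C_r\,h^{-2}m^{-d}\,2^{2jr}\,(2^jm/h)^{-2s}\,|\bF|_s^2 .
\]
Take $r=s+1$ for $j<0$ and $r=s/2$ for $j\ge0$. Summing over $j\in\Z$ proves \eqref{besov}.

Next let $\bF$ be a bounded, compactly supported BV field on $\R^{d+1}$. Then
\[
\|\bF(\cdot+a)-\bF\|_{L^2}^2\le2\|\bF\|_{L^\infty}\,|a|\,|\bF|_{BV}.
\]
Take for $a$ the coordinate vectors divided by $\rho$, and note that $\sum_i|e^{\ii\xi_i/\rho}-1|^2\ge c$ when $\rho\le|\xi|<2\rho$. Plancherel's theorem gives
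\begin{equation}\label{embed}
|\bF|_{1/2}^2\le C\,\|\bF\|_{L^\infty}|\bF|_{BV}.
\end{equation}

Finally, let $\bF$ be as in \eqref{bv}. On $K$, the function $\cE\bF$ depends only on $\bF|_{K^*}$, and $\cE$ annihilates constants. Subtract the mean over $K^*$, extend by reflection, and multiply by a cutoff equal to one on $K^*$ with gradient at most $C/h$. By the Poincar\'e inequality, the resulting compactly supported field $\tilde\bF$ satisfies $\|\tilde\bF\|_{L^\infty}\le\osc_{K^*}\bF$ and $|\tilde\bF|_{BV}\le C|\bF|_{BV(K^*)}$. Now \eqref{bv} follows from \eqref{embed} and \eqref{besov} with $s=1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cell}]
It suffices to estimate $E$ on each face. The preimage of a set of $\cA_\kappa$ under $y\mapsto\bz+hy^{i,\pm}$ is again in $\cA_\kappa$.

(i) By linearity and scaling, we must show that $|E(a\one_A)|\le C_\kappa\varepsilon_m\|a\|_{C^r(I)}$ for $A\in\cA_\kappa$. Following Barron \cite{Bar}, we write $a$ as a superposition of indicators of half-spaces. Extend $a$ to $\R^d$ with $\|a\|_{H^r(\R^d)}\le C\|a\|_{C^r(I)}$. Since $r>1+d/2$, we have $\int(1+|\xi|)|\widehat a(\xi)|\,d\xi\le C\|a\|_{C^r(I)}$. With $\rho=\sqrt d\,|\xi|/2$,
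\[
e^{\ii\xi\cdot y}=e^{-\ii\rho}+\ii\int_{-\rho}^{\rho}e^{\ii\tau}\one_{\{\xi\cdot y>\tau\}}\,d\tau\qquad(y\in I).
\]
The sets $A\cap\{\xi\cdot y>\tau\}$ belong to $\cA_{\kappa+1}$. Hence (c) gives $|E(e^{\ii\xi\cdot y}\one_A)|\le C_\kappa(1+|\xi|)\varepsilon_m$. Fourier inversion completes the proof of (i).

(ii) The network has a fixed finite number of activation patterns. Each pattern occurs on a set defined by one affine inequality per neuron, and $v$ is affine on that set. Therefore $\{v>\tau\}\in\cA_\kappa$ for all $v\in\cM$ and $\tau\in\R$, with $\kappa$ depending only on the architecture. If $v(K)=[\alpha,\beta]$, then
\[
\bff(v)=\bff(\alpha)+\int_\alpha^\beta\bff'(\tau)\one_{\{v>\tau\}}\,d\tau\qquad\text{on }K .
\]
Apply (c) on each face, under the integral sign.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $v\in\cM_B$, the oscillation $\osc_Kv$ is the measure of the set of $\tau\in[-B,B]$ for which $\{v>\tau\}$ splits $K$. By (F2) with $D=d+1$, we get $\sum_K\osc_Kv\le Ch^{-d}$. Since $\osc_Kv\le2B$, also $\sum_K(\osc_Kv)^2\le Ch^{-d}$. Theorem~\ref{thm:cell}(ii) now gives
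\[
\eta^2\le Ch^{d+1}\,h^{-2}\varepsilon_m^2\,h^{-d}=C\varepsilon_m^2/h ,
\]
and Lemma~\ref{lem:cea} applies.
\end{proof}

\subsection{The lower bound}

Let $h=1$. By merging terms, we may assume that the points $\bz_k=(\bx_k,t_k)$ are distinct. Let $\mathbb B$ be the unit ball of $\R^d$ and $\mathbb S$ its boundary, with counting measure if $d=1$. For $b\in\mathbb B$ we project the stencil along the direction $(b,1)$ and put
\[
y_k=\bx_k-bt_k,\qquad a_k=\bw_k\cdot(b,1),\qquad M(b,\omega,\zeta)=\sum_{k=1}^na_k\one_{\{\omega\cdot y_k<\zeta\}} .
\]
Consistency for the fields $(b,1)$ and $t\,(b,1)$ gives
\begin{equation}\label{cons}
\sum_ka_k=0,\qquad\sum_ka_kt_k=1 .
\end{equation}
Since $|y_k|<2R$, the function $M$ vanishes for $|\zeta|\ge2R$. For almost every $b$ the points $y_k$ are distinct, and we consider only such $b$.

\begin{lemma}\label{lem:low}
Let $\Delta(b)^2=\int_{\mathbb S}\int_\R M(b,\omega,\zeta)^2\,d\zeta\,d\omega$. Then $\int_{\mathbb B}\Delta(b)^2\,db\ge c_R\,n^{-1-1/d}$.
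\end{lemma}

\begin{proof}
Constants in this proof may depend on $R$. Steps 1--3 treat $d\ge2$. The idea is to test the measure $\lambda=\sum_ka_k\delta_{y_k}$ with a function that takes the value $t_k$ at $y_k$.

\emph{Step 1: a square function bound.} The derivative of $M$ in $\zeta$ is the image of $\lambda$ under $y\mapsto\omega\cdot y$. By Plancherel's theorem and polar coordinates,
\[
\Delta(b)^2=c\int_{\R^d}|\widehat\lambda(\xi)|^2\,|\xi|^{-d-1}\,d\xi .
\]
For real $\phi\in C_c^\infty(\R^d)$, $j\ge0$, and $\alpha\in\Z^d$, put $\phi_{j,\alpha}(y)=\phi(2^jy-\alpha)$. Then $\lambda(\phi_{j,\alpha})=G(\alpha)$, where $G(y)=\sum_ka_k\phi(2^jy_k-y)$. The Sobolev inequality on unit cubes and the decay of $\widehat\phi$ give
\[
\sum_\alpha\lambda(\phi_{j,\alpha})^2\le C\|G\|^2_{H^d(\R^d)}\le C_\phi\,2^{-jd}\int(1+2^{-j}|\xi|)^{-d-2}\,|\widehat\lambda(\xi)|^2\,d\xi .
\]
Since $\sum_{j\ge0}2^{-j(d+1)}(1+2^{-j}|\xi|)^{-d-2}\le C|\xi|^{-d-1}$, we obtain
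\begin{equation}\label{sq}
\sum_{j\ge0}2^{-j}\sum_\alpha\lambda(\phi_{j,\alpha})^2\le C_\phi\,\Delta(b)^2 .
\end{equation}

\emph{Step 2: interpolation.} Let $L_k=\max_{l\ne k}|t_k-t_l|/|y_k-y_l|$. Fix $\psi\in C_c^\infty((-1,1)^d)$ with $\psi\ge0$ and $\sum_\alpha\psi(\cdot-\alpha)=1$. If $\psi_{j,\alpha}(y_l)\neq0$ for some $l$, choose one such $l$ and put $\tau_{j,\alpha}=t_l$. Otherwise put $\tau_{j,\alpha}=0$. Then
\begin{equation}\label{tau}
|\tau_{j,\alpha}-t_k|\le C\min(1,2^{-j}L_k)\qquad\text{whenever }\psi_{j,\alpha}(y_k)\ne0 .
\end{equation}
Let $g_j=\sum_\alpha\tau_{j,\alpha}\psi_{j,\alpha}$. By \eqref{tau}, $g_j(y_k)\to t_k$, so $\lambda(g_j)\to1$ by \eqref{cons}. The function $g_0$ has at most $C$ nonzero terms, so $|\lambda(g_0)|\le C\Delta(b)$ by \eqref{sq}. Furthermore,
\[
\lambda(g_{j+1}-g_j)=\sum_{\alpha,\beta}(\tau_{j+1,\beta}-\tau_{j,\alpha})\,\lambda(\psi_{j,\alpha}\psi_{j+1,\beta}).
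\]
Each product $\psi_{j,\alpha}\psi_{j+1,\beta}$ equals $\phi_{j,\alpha}$ with $\phi(y)=\psi(y)\psi(2y-(\beta-2\alpha))$. Only a fixed finite set of values of $\beta-2\alpha$ gives $\phi\ne0$, and \eqref{sq} applies to each.

A pair $(\alpha,\beta)$ contributes only if the product is nonzero at some $y_k$. In that case \eqref{tau} bounds its coefficient by $C\min(1,2^{-j}L_k)$. For given $j$ and $k$ there are at most $C$ such pairs. The Cauchy--Schwarz inequality and \eqref{sq} therefore yield
\[
\sum_{j\ge0}|\lambda(g_{j+1}-g_j)|\le C\Delta(b)\Big(\sum_k\sum_{j\ge0}2^j\min(1,2^{-j}L_k)^2\Big)^{1/2}\le C\Delta(b)\Big(\sum_kL_k\Big)^{1/2}.
\]
Altogether,
\begin{equation}\label{oneb}
\Delta(b)^2\ge c\,\Big(1+\sum_kL_k\Big)^{-1}.
\end{equation}

\emph{Step 3: averaging over $b$.} If $t_l\ne t_k$, then $|y_k-y_l|/|t_k-t_l|=|b-b_{kl}|$, where $b_{kl}=(\bx_k-\bx_l)/(t_k-t_l)$. So the set $\{b:L_k>\rho\}$ is covered by $n$ balls of radius $1/\rho$. As $d\ge2$,
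\[
\frac1{|\mathbb B|}\int_{\mathbb B}L_k\,db\le\int_0^\infty\min(1,n\rho^{-d})\,d\rho\le2n^{1/d}.
\]
The lemma for $d\ge2$ follows from \eqref{oneb} and Jensen's inequality.

\emph{Step 4: the case $d=1$.} Take $\omega=1$. The $n$ distinct lines $\zeta=x_k-bt_k$ cut the rectangle $(-1,1)\times(-2R,2R)$ of the $(b,\zeta)$-plane into at most $(n+1)^2$ convex cells. On each cell $M$ is affine, and it vanishes on the top and bottom cells. For any other cell $Z$, let $H_Z(b)$ be the length of its section at $b$.

For fixed $b$, number the points so that $y_1<\dots<y_n$. Summation by parts in \eqref{cons} gives
\[
1=\sum_{k<n}(a_1+\dots+a_k)(t_k-t_{k+1}).
\]
The first factor is the value of $M$ in the cell $Z$ between $y_k$ and $y_{k+1}$, and the second is $H_Z'(b)$. Integrating in $b$, we find
\[
2\le\sum_Z\sup_Z|M|\int|H_Z'|\,db .
\]
The function $H_Z$ is concave and nonnegative on an interval of some length $\ell_Z$, and $|H_Z'|\le2R$. Hence $|Z|\ge\frac12\ell_Z\sup H_Z$, and
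\[
\int|H_Z'|\,db\le2\min(\sup H_Z,\,R\ell_Z)\le C|Z|^{1/2}.
\]
An affine function on a planar convex set satisfies $|Z|^{1/2}\sup_Z|M|\le C\|M\|_{L^2(Z)}$ with an absolute constant. To see this, use an affine map and John's theorem to place $Z$ between concentric discs of radii $1$ and $2$. We conclude that
\[
2\le C\sum_Z\|M\|_{L^2(Z)}\le C(n+1)\Big(\int_{\mathbb B}\Delta(b)^2\,db\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The family of functions $u$ is invariant under translations and dilations, and the norm scales like $|K|^{1/2}/h=h^{(d-1)/2}$. We may therefore take $h=1$ and $K$ centered at the origin. Since $u$ takes only the values $0$ and $1$, we have $\bff(u)=u\,(b,1)$. This field is divergence free, because $u$ is constant along $(b,1)$. Moreover,
\[
\cD\bff(u)(\bx,t)=M\big(b,\omega,\zeta-\omega\cdot(\bx-bt)\big),
\]
and $|\omega\cdot(\bx-bt)|\le d$ on $K$. By Fubini's theorem and Lemma~\ref{lem:low},
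\[
\int_{\mathbb B}\int_{\mathbb S}\int_{|\zeta|<2R+d}\|\cD\bff(u)\|^2_{L^2(K)}\,d\zeta\,d\omega\,db=\int_{\mathbb B}\Delta(b)^2\,db\ge c_R\,n^{-1-1/d}.
\]
Hence some $(b,\omega,\zeta)$ satisfies the asserted inequality.

Replacing $(\omega,\zeta)$ by $(-\omega,-\zeta)$ turns $u$ into $1-u$ almost everywhere, which only changes the sign of $\cD\bff(u)$. So we may assume $\omega\cdot b\ge0$. In the variable $\omega\cdot\bx$, the function $u$ is then a decreasing jump for the convex flux $(\omega\cdot b)u^2$, moving at the Rankine--Hugoniot speed. It is therefore an entropy solution.
\end{proof}

\subsection{The adaptive rule}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Consider $\varphi=\varphi_0+p$ on $I$. Put
\[
\mu=\|\varphi_0'\|_\infty/m^2,\qquad k=\lfloor m/J\rfloor,\qquad\epsilon=S\,2^{-k}/m .
\]
For an interval $T=[\alpha,\beta]$ that occurs in the algorithm, let $p_T=|p(\beta)-p(\alpha)|$. The indicator $|T|\,|\varphi(\beta)-\varphi(\alpha)|$ differs from $|T|p_T$ by at most $\mu$. We claim that every interval of the final partition satisfies
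\begin{equation}\label{final}
|T|p_T\le\epsilon+2\mu .
\end{equation}

Suppose that $T$ violates \eqref{final}. Since $p$ is monotone, so does the interval containing $T$ in each earlier partition. By the selection rule, each of the $m$ bisected intervals $T'$ then satisfies $|T'|p_{T'}>\epsilon$. Together with $T$, we have $m+1$ distinct intervals on which $p$ is not constant. Their lengths exceed $2^{-k}/m$, because $p_{T'}\le S$. But only $k$ lengths $2^{-j}/m$ exceed $2^{-k}/m$, and for each length $p$ is nonconstant on at most $J$ intervals of the corresponding uniform partition. Thus $m+1\le Jk\le m$, a contradiction.

By monotonicity, the trapezoidal error for $p$ on $T$ is at most $|T|p_T/2$. It vanishes on all but $J$ intervals of the final partition. The trapezoidal error for $\varphi_0$ on $T$ is $\frac12\int_T(y-\alpha)(\beta-y)\,d\varphi_0'(y)$, and $|T|\le1/m$. Hence
\[
|E(\varphi)|\le\frac{\TV(\varphi_0')}{8m^2}+\frac J2(\epsilon+2\mu).
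\]
Passing from $I$ to an edge of length $h$ multiplies $\|\varphi_0'\|_\infty$ and $\TV(\varphi_0')$ by $h$ and leaves $S$ unchanged. Summing over the four edges and dividing by $h$ proves the theorem.
\end{proof}

\end{document}
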